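# Model-Agnostic Private Learning at the Optimal Rate from Any Proper PAC Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that every proper PAC learner can be made differentially private, as a black box and in polynomial time, at the optimal sample complexity up to polylogarithmic factors, provided unlabeled queries are public. For a class of VC dimension $V$, our algorithm uses $\tilde O(V/(\epsilon\alpha))$ private examples. It answers an unlimited stream of classification queries with misclassification rate $\alpha$, and publishes a classifier after $\tilde O(V/\alpha)$ of them. Bassily, Thakkar and Thakurta needed $\tilde O(V^2/(\epsilon\alpha))$ examples with such a learner, and $\tilde O(V^{3/2}/(\epsilon\alpha))$ with an agnostic empirical risk minimizer. The cover-based learners that attain the optimal rate take exponential time and need the public data in advance. Our construction has two parts. The first is a subsampling mechanism whose hidden sampling weights follow a contracting random process. The second prunes noisy public labels until a learner with no noise tolerance can use them. Privacy holds however the learner behaves.

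## 1 Introduction

A model-agnostic private algorithm receives a private labeled sample, a stream of public unlabeled queries, and a non-private learner $\Theta$ with outputs in a class $\mathcal H$. It must label each query on arrival, and eventually publish a classifier. It may call $\Theta$ but cannot look inside it, and its privacy must not depend on $\Theta$ working correctly.

Bassily, Thakkar and Thakurta [3] analyzed this problem in the PAC model. In the realizable case, they answer $m$ queries from $n$ examples with misclassification rate $\tilde O(V/(\epsilon n)+mV^2/(\epsilon n)^2)$. The first term is needed even for one query [9]. We remove the second term.

**Related Work:** The algorithm of [3], like that of Papernot et al. [18], takes a private vote among classifiers trained on disjoint parts of the sample. Nandi and Bassily [17] answer any number of agnostic queries from $\tilde O(V/\alpha^2+V^{3/2}/\alpha)$ examples for constant $\epsilon$, by enumerating labelings. Yan [20] treats adversarial queries and raises the question of reducing $V^{3/2}$ to $\tilde O(V)$ for random ones.

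If the public data is available in advance, the exponential mechanism on a cover of $\mathcal H$ gives a linear bound in exponential time [4, 1]. Block et al. [6] instead use an empirical risk minimization (ERM) oracle, and their bound for classification is quadratic in $V$. Block and Shetty [7] obtain better rates under a separation assumption. Agnostic ERM is NP-hard for many efficiently learnable classes, including halfspaces.

The table lists realizable bounds, without logarithmic factors.

| Source | Private examples | Access to $\mathcal H$ | Online answers |
|---|---|---|---|
| [3, Theorem 4.2] | $V^{3/2}/(\epsilon\alpha^{3/2})$ | agnostic learner | yes |
| [3, Remark 2] | $V^{3/2}/(\epsilon\alpha)$ | agnostic ERM | yes |
| [3, Remark 3] | $V^2/(\epsilon\alpha)$ | PAC learner | yes |
| [6] | quadratic in $V$ | agnostic ERM | no |
| [4, 1] | $V/(\epsilon\alpha)$ | exponential-size cover | no |
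| **This paper** | $V/(\epsilon\alpha)$ | PAC learner | yes |

**Our Techniques:** We evaluate each query on a weighted random subsample, and lower the weight of each record in proportion to its influence. Charging individuals separately is the idea of [13, 14], and subsampling controls average information leakage in [5]. Our difficulty is that one record's influence depends on the other records, so deleting one record can start a cascade of weight changes. We add noise to the weights that is correlated with the noise in the answers, in the spirit of stochastic localization [11]. Two nearby executions then contract under a noise-shifting coupling, a method related to [12].

The resulting labels contain errors, and one error may defeat a PAC learner. We therefore mix the labeled public points with private examples in random order, and blame the point that first makes the mixture unrealizable. A Margulis–Russo identity shows that public points receive a constant share of the blame as long as they conflict among themselves. A privacy-implies-generalization argument, as in [10], shows that few correctly labeled points lose weight. Querying the square roots of the blame probabilities keeps the overhead polylogarithmic.

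### 1.1 Our Contributions

**Answering unlimited queries at the single-query rate:**

**Informal Theorem 1.1** (see Theorem 4.3). *Given a proper PAC learner for a class of VC dimension $V$, a polynomial-time $(\epsilon,\delta)$-private algorithm answers any number of online queries, in the realizable case, with misclassification rate $\tilde O(V/(\epsilon n))$.*

**A black-box private learner at the optimal rate:**

**Informal Theorem 1.2** (see Theorem 4.3). *From $\tilde O(V/(\epsilon\alpha))$ private examples and $\tilde O(V/\alpha)$ public points, the same algorithm publishes $\hat h\in\mathcal H$ with error at most $\alpha$. With an agnostic learner and best-in-class error $\gamma$, the same sample sizes give error $\alpha+O(\gamma)$.*

The agnostic bound of [3] for this guarantee is $\tilde O(V^{3/2}/(\epsilon\alpha^{5/2}))$. Dwork and Feldman [9] show that $\Omega(V/(\epsilon\alpha))$ examples are necessary for one $(\epsilon,\epsilon/3)$-private prediction. Their hard instances have a fixed marginal, so unlabeled data does not help. Both theorems are therefore optimal in private sample size up to polylogarithmic factors.

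## 2 Preliminaries

Examples come from a distribution $\mathcal D$ on $\mathcal X\times\{0,1\}$. Queries are fresh examples with their labels hidden. Let $h^*\in\mathcal H$ have the least error $\gamma=\mathrm{err}(h^*)$. The realizable case is $\gamma=0$.

Two laws $P,Q$ are *$(\epsilon,\delta)$-close* if $P(E)\le e^\epsilon Q(E)+\delta$ and $Q(E)\le e^\epsilon P(E)+\delta$ for all events $E$. An interactive algorithm is *$(\epsilon,\delta)$-DP* if, for every adaptive analyst, replacing one private example gives $(\epsilon,\delta)$-close transcripts. We count real arithmetic, sampling from standard distributions, evaluating a hypothesis, and calling $\Theta$ as single operations.

Throughout, $b$ is an integer that is at least a sufficiently large constant times the logarithm of the problem size. A quantity is *negligible*, written $\mathrm{negl}$, if it is $e^{-\Omega(b)}$. Polynomial multiples of negligible quantities are thus negligible. "With high probability" (w.h.p.) means with probability $1-\mathrm{negl}$. All $O(\cdot)$ constants are absolute.

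As in [3], $\Theta$ is a stateless randomized algorithm that always outputs a member of $\mathcal H$. For a finite labeled set $X$, let $\mathsf{Fit}(X)$ run $\Theta$ on the uniform distribution over $X$ with accuracy $1/(2|X|)$ and confidence $1/2$, repeat this $b$ times, and return the best output [19]. For a PAC learner, w.h.p. the result is consistent with $X$ exactly when $X$ is realizable. For an agnostic learner, w.h.p. it minimizes the error on $X$. We make polynomially many calls, so the accuracy proofs may assume that $\mathsf{Fit}$ always has these properties. The privacy proof assumes neither.

**Fact 2.1.**

(a) [8] W.h.p., on $s$ independent examples, every $h\in\mathcal H$ has true error at most twice its empirical error plus $O((V\ln(2s)+b)/s)$, and conversely.

(b) Let $\xi_t$ be independent standard Gaussian vectors, let $g_t$ be predictable, and let $a>0$. W.h.p., every partial sum satisfies $|\sum\langle g_t,\xi_t\rangle|\le a\sum\|g_t\|^2+b/a$.

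(c) Let $X_t$ be indicators with conditional probabilities $p_t$ given the past. W.h.p., every partial sum satisfies $\sum X_t\le2\sum p_t+b$.

(d) [2] Running a $(1,\delta)$-DP algorithm on $n_0$ examples chosen at random from $\lceil2n_0/\epsilon\rceil$ is $(\epsilon,\delta)$-DP.

Parts (b) and (c) are the usual exponential supermartingale bounds.

### 2.1 Poisson Subsampling Framework

Fix $\lambda=1-b^{-2}$ and $q=b^{-30}$. There are $M$ *records*. Record $i$ holds an example, owns one or two *slots*, and has a weight $w_i\le2q$. Each slot $s$ of $i$ has weight $w_s=w_i$ and an independent count $N_s\sim\mathrm{Poisson}(w_s)$. A slot is *present* if $N_s\ge1$.

A *subsample query* is a vector-valued function $F(N)$ with $\|F\|\le1$ that uses only the examples in present slots. For any bounded $F$, put $\mu=\mathbb EF(N)$ and $\Delta_sF(N)=F(N+e_s)-F(N)$. Then $\partial\mu/\partial w_s=\mathbb E\Delta_sF$. Define a vector $v=v[F]$, indexed by multi-indices $k$ over the slots, by

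$$v_k=\frac{(\lambda w)^{k/2}}{\sqrt{k!}}\,\partial^k\mu .$$

In particular, $v_0=\mu$. The Poisson Parseval identity [15, Chapter 18] states that

$$\sum_k\lambda^{-|k|}\|v_k\|^2=\mathbb E\|F\|^2. \tag{1}$$

Let $N^0$ have rates $\lambda w$, and let $N^1,N^2$ have rates $(1-\lambda)w$, all independent. Applying the identity to conditional expectations given $N^0$ yields

$$\langle v[F],v[G]\rangle=\mathbb E\langle F(N^0+N^1),G(N^0+N^2)\rangle. \tag{2}$$

Define the operators

$$(K_ig)_k=\Big(\sum_{s\in i}k_s\Big)g_k,\qquad (A_ig)_k=\sqrt{w_i/\lambda}\,\sum_{s\in i}\sqrt{k_s+1}\;g_{k+e_s},$$

and let $K=\sum_iK_i$ and $D_y=\sum_iy_i(\tfrac12K_i+A_i)$. Directly from the definitions,

$$A_iv=w_i\sum_{s\in i}v[\Delta_sF],\qquad \frac{\partial v}{\partial\ln w_i}=(\tfrac12K_i+A_i)v,\qquad \|A_ig\|^2\le8q\langle g,K_ig\rangle. \tag{3}$$

The *load* of a query on record $i$ is

$$\ell_i=\langle v,K_iv\rangle=\lambda w_i\sum_{s\in i}\|v[\Delta_sF]\|^2. \tag{4}$$

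By (1), $\ell_i\le8w_i$ and $\sum_i\ell_i\le\max_r r\lambda^r\le b^2$.

**Lemma 2.2.** *Let $\|F\|\le2$ and $v=v[F]$.*

*(a) If $v^\circ$ is the corresponding vector with $w_j$ set to zero, then $\|v-v^\circ\|^2\le2\langle v,K_jv\rangle$ and $\|v^\circ\|\le2\|v\|$.*

*(b) Let $\|y\|\le3b^{-4}$, and suppose $\sum_{|k|=r}\|g_k\|^2=O((r+1)^2\lambda^r)$ for all $r$. Then $\|Kg\|\le b^3\|g\|+\mathrm{negl}$ and $\|D_yg\|\le O(1/b)\|g\|+\mathrm{negl}$.*

*(c) Adding such a $y$ to $\ln w$ changes $\|v\|^2$ by at most a factor of $2$ and a negligible additive term.*

*Proof.* (a) The entry $v_k^\circ$ vanishes if $k$ involves a slot of $j$. Otherwise, Taylor expansion gives
$$v_k^\circ=\sum_p\big(-\sqrt{w_j/\lambda}\big)^{|p|}v_{k+p}/\sqrt{p!},$$
where $p$ ranges over multi-indices on the slots of $j$. The squared coefficients sum to at most $e^{2w_j/\lambda}\le2$, and the coefficient at $p=0$ is $1$. Both claims follow by Cauchy–Schwarz.

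(b) The entries with $|k|>b^3$ contribute negligibly, which gives the first claim. By (3) and Cauchy–Schwarz, $\|D_yg\|\le2\|y\|\,\|Kg\|$.

(c) Integrate $\dot v=D_yv$ along the segment and use (b). $\square$

The decay condition in (b) holds for $v$, for differences of such vectors, and for $D_yv$. These are the only cases we use.

## 3 Privately Answering Subsample and Classification Queries

Algorithm 1 handles both private and public records. The analyst may supply the example of a public record during the run. The horizon is an integer $T$, and one step lasts time $\kappa=(MT)^{-2}b^{-60}$. Record $i$ has speed $\eta_i=b^{20}$ if it is private and $\eta_i=b^{-2}$ if it is public.

---

**Algorithm 1** $\mathcal A_{\mathsf{flow}}$: Subsample queries with hidden weights

1. Set $\theta_i=1$ and $L_i=0$ for all $i$. The weights are always $w_i=q\exp(b(\theta_i^2-1))$.
2. For at most $T/\kappa$ steps:
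   - Receive a query $F$. Let $\mu,v,\ell_i$ be its quantities at the current weights.
   - Draw independent standard Gaussians: an array $\xi$ indexed like $v$, and scalars $\zeta_i$.
   - Output $o=\sqrt\kappa\,\mu+\xi_0$.
   - Set $L_i\leftarrow L_i+\kappa\ell_i$ and $\theta_i\leftarrow\theta_i\big(1-\tfrac14\eta_i\kappa\ell_i+\eta_i\sqrt\kappa\langle A_iv,\xi\rangle+\kappa^2\zeta_i\big)$.
   - Abort if some $w_i>2q$ or some $\theta_i<1/8$.
3. With fresh $\zeta_i$, output the set $B$ of public records satisfying $\sqrt{L_i}+\zeta_i/b\le3/2$.

---

Only finitely many linear functions of $\xi$ are used. The tiny term $\kappa^2\zeta_i$ is there for the implementation in Lemma 3.4.

**Theorem 3.1** (Privacy of $\mathcal A_{\mathsf{flow}}$). *Algorithm 1 is $(O(1/b),\mathrm{negl})$-DP with respect to the private records.*

The proof needs two lemmas. In the analysis we may *silence* a record, which means setting its weight to zero permanently.

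**Lemma 3.2** (Weights). *W.h.p. the algorithm does not abort, and at all times each unsilenced record satisfies*
$$-\tfrac13\eta_iL_i-b^{-2}\le\ln\theta_i\le-\tfrac15\eta_iL_i+b^{-2},\qquad L_i\le5/\eta_i.$$
*In particular, $w_i\ge q/2$ as long as $\eta_iL_i\le4b^{-2}$.*

*Proof.* The drift terms sum to $-\eta_iL_i/4$. By (3), the terms $\eta_i\sqrt\kappa\langle A_iv,\xi\rangle$ have total conditional variance at most $8b^{-10}\eta_iL_i$. Fact 2.1(b) with $a=b^4$ bounds their sum in absolute value by $8b^{-6}\eta_iL_i+b^{-3}$.

W.h.p. every Gaussian used is within $\sqrt b$ standard deviations of zero. So the second-order terms of the logarithm, together with the $\zeta_i$ terms, total $O(b^{-9}\eta_iL_i+b^{-20})$. This proves the bounds on $\ln\theta_i$.

Once $\eta_iL_i\ge4$, we have $\theta_i\le1/2$, and $\ell_i\le8w_i$ is negligible from then on. Hence $\eta_iL_i\le5$. The remaining claims follow by substitution. $\square$

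Consider two runs, I and II, that coincide up to a stopping time, possibly zero. From then on, one record $j$ is silenced in II. In some prescribed later steps, II may also use a constant in place of the query. Otherwise the runs have the same data and analyst.

At each step, let $\bar v$ be the vector used by I. Let $v$ be the vector that II would use given the history of I. Put $\tau=b^{-30}$. A step is *admissible* if the *mismatch* $\sum\kappa\|\bar v-v\|^2$, summed through that step, is at most $\tau$.

**Lemma 3.3** (Coupling). *Run I can be coupled with a process that is $(b^{-11},\mathrm{negl})$-close to II, including its hidden state, so that w.h.p. the following hold.*

*(a) The outputs agree in every admissible step.*

*(b) Before and after every admissible step, the weights satisfy $\|\ln w-\ln w'\|\le3b^{-4}$ on the records silenced in neither run.*

*(c) If all steps are admissible and $j$ is private, the final sets $B$ agree.*

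*Proof.* Primes denote quantities of II. Put $d=\bar v-v'$ and $f=\bar v-v$. Drive II by $\xi'=\xi+\sqrt\kappa\,d$ and the same $\zeta_i$. The outputs then agree.

Sums over $i$ below exclude silenced records. Define
$$u=\theta-\theta',\qquad y_i=\ln(w_i/w_i')=b(\theta_i+\theta_i')u_i,$$
$$\mathcal E=\sum_i u_i^2/\eta_i,\qquad R=\sum_iu_i^2(\ell_i+\ell_i'),\qquad W=R+\|d\|^2/b.$$

We prove by induction over admissible steps that $\mathcal E\le\tau$. This bound gives $\|u\|\le b^{-5}$ and $\|y\|\le3b^{-4}$. With Lemma 3.2 for I, it also prevents II from aborting. We omit negligible additive terms.

In one step, $u_i$ increases by $\eta_i\kappa r_i+\eta_i\sqrt\kappa\langle g_i,\xi\rangle+\kappa^2\zeta_iu_i$, where
$$r_i=-\tfrac14(\theta_i\ell_i-\theta_i'\ell_i')-\theta_i'\langle A_i'v',d\rangle,\qquad g_i=\theta_iA_i\bar v-\theta_i'A_i'v'.$$

*Linearization.* Let $v(t)$ be the vector of II's query at the weights $w_i'e^{ty_i}$, so that $v(0)=v'$ and $v(1)=v$. By (3),
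$$\dot v=D_yv(t),\qquad \ddot v=D_y\dot v+\tfrac12\sum_iy_i^2A_iv(t).$$
By (4) and Lemma 2.2(c), the loads along the segment are $O(\ell_i')$. So the last sum has norm $O\big(\|y\|(q\sum_iy_i^2\ell_i')^{1/2}\big)=O(\sqrt R/b)$. With Lemma 2.2(b), we get $\|\ddot v\|\le O(1/b)(\|\dot v\|+\sqrt R)$. Gronwall's inequality gives
$$\|v-v'-D_y'v'\|\le O(1/b)\big(\|D_y'v'\|+\sqrt R\big).$$
Since $d=v-v'+f$, rearranging yields
$$\|d-D_y'v'\|\le2\|f\|+O(1/b)\big(\|d\|+\sqrt R\big). \tag{5}$$

*Drift.* We use the identities
$$u_i(\theta_i\ell_i-\theta_i'\ell_i')=\tfrac12u_i^2(\ell_i+\ell_i')+\frac{y_i}{2b}(\ell_i-\ell_i'),$$
$$\ell_i-\ell_i'=\langle K_i(2v'+d),d\rangle,\qquad u_i\theta_i'=\frac{y_i}{2b}-\frac{u_i^2}2.$$
Together they give
$$-\sum_iu_ir_i=\frac R8+\frac{\langle D_y'v',d\rangle}{2b}+\frac1{8b}\sum_iy_i\langle K_id,d\rangle-\frac12\sum_iu_i^2\langle A_i'v',d\rangle.$$
The third term is $O(W/b)$ in absolute value by Lemma 2.2(b). The fourth is at most $\|u\|\sqrt{8qR}\,\|d\|=O(W/b)$ in absolute value. By (5),
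$$\langle D_y'v',d\rangle\ge\tfrac12\|d\|^2-2\|f\|^2-O(1/b)(\|d\|^2+R).$$
Therefore
$$\sum_iu_ir_i\le-W/10+\|f\|^2/b. \tag{6}$$

*Noise.* Write $g_i=\theta_iA_id+(\theta_ie^{y_i/2}-\theta_i')A_i'v'$. The coefficient in parentheses is $O(b|u_i|)$. Thus
$$\sum_i\|g_i\|^2\le O(q)\big(\langle d,Kd\rangle+b^2R\big)=O(b^{-26})W. \tag{7}$$

*Summation.* The increase of $\mathcal E$ in one step is at most
$$2\kappa\sum_iu_ir_i+2\sqrt\kappa\Big\langle\sum_iu_ig_i,\xi\Big\rangle+3\kappa\sum_i\eta_i\langle g_i,\xi\rangle^2+O(Mb^{21}\kappa^2).$$
W.h.p. $\langle g_i,\xi\rangle^2\le b\|g_i\|^2$ throughout, so by (7) the third term is $O(b^{-5})\kappa W$. The second term has conditional variance $O(b^{-36})\kappa W$. We apply Fact 2.1(b) to it with $a=b^{33}$, stopped at the first failure of the induction. Using (6), we obtain
$$\mathcal E+\tfrac1{10}\sum\kappa W\le2\tau/b+b^{-32}+O(b^{-39})\le\tau.$$
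This closes the induction and shows that $\sum\kappa\|d\|^2\le10b\tau$.

For (c), the triangle inequality gives
$$\sum_{i\text{ public}}\big(\sqrt{L_i}-\sqrt{L_i'}\big)^2\le\sum\kappa\langle d,Kd\rangle\le10b^4\tau.$$
So shifting the final Gaussians by a vector of squared norm at most $10b^{-24}$ makes the sets $B$ agree.

Finally, stop all shifting at the first inadmissible step, or when the total squared shift would exceed $11b^{-24}$. We have shown that w.h.p. the latter does not happen. The shifts are predictable, so a Gaussian change of measure turns the shifted noise into standard noise. Under either measure, the log-likelihood ratio is w.h.p. $O(b^{-12}\sqrt b)\le b^{-11}$ in absolute value. This proves the closeness to II. $\square$

*Proof of Theorem 3.1.* Fix a private record $j$. Let hybrid $r$ silence $j$ as soon as $L_j\ge r\tau/4$. Hybrid $0$ does not depend on the example of $j$. By Lemma 3.2, hybrid $20b^{10}+1$ equals the real run w.h.p.

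Take hybrid $r+1$ as I and hybrid $r$ as II. By Lemma 2.2(a), the total mismatch is at most $2(\tau/4+\kappa)\le\tau$. By Lemma 3.3, their transcripts are $(b^{-11},\mathrm{negl})$-close. Chaining these bounds shows that the runs on two neighboring datasets are both $(O(1/b),\mathrm{negl})$-close to hybrid $0$. $\square$

**Lemma 3.4** (Implementation). *Suppose each query has polynomial dimension and can w.h.p. be evaluated to any inverse-polynomial accuracy in polynomial time. Then a polynomial-time algorithm produces a transcript that is $(1/b,\mathrm{negl})$-close to that of Algorithm 1.*

*Proof.* Given the past, the pair consisting of $o$ and the next $\theta$ is a finite-dimensional Gaussian. Its parameters are determined by $\mu$, $\ell_i$, $(A_iv)_0$ and $\langle A_iv,A_{i'}v\rangle$. By (2)–(4), these are expectations of bounded quantities that we can sample. So we can w.h.p. estimate them within any inverse-polynomial $\rho$. Replacing inaccurate estimates by exact values changes the law negligibly.

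The output $o$ has identity covariance, and each $\theta_i$ receives independent noise of standard deviation at least $\kappa^2/8$. Hence the joint covariance has an inverse-polynomial least eigenvalue. The log-ratio of the estimated and true densities is then at most $\rho$ times a fixed polynomial, w.h.p. under either law. The final release is handled in the same way, with $\sqrt\rho$ in place of $\rho$. Choose $\rho$ so that these errors sum to at most $1/b$. $\square$

We now turn to classification queries. Set
$$m=\lceil b^{32}V/\alpha\rceil,\qquad n=b^{36}m,\qquad T=2b^2m.$$
Each of the $n$ private records has two slots, a *probe* and an *anchor*. Each of the $m$ public records has only a probe. Probes are not used until Section 4. We take $M=n+m+1$, where the spare private record is silenced and serves only in the analysis.

---

**Algorithm 2** $\mathcal A_{\mathsf{vote}}$: Online classification

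Start $\mathcal A_{\mathsf{flow}}$. For each query $x_j$, $j=1,\dots,m$:

1. Given $N$, assign each of the $N_s$ copies of every anchor $s$ to one of $b$ parts at random. Run $\mathsf{Fit}$ on the set of records in each part, obtaining $b$ *teachers*. Let $F(N)$ be the probability that most teachers label $x_j$ with $1$.
2. Submit $F$ for time $b^2$. Answer $\hat y_j=1$ if $b^{-2}\sum\sqrt\kappa\,o>1/2$, summing over these steps. Otherwise answer $\hat y_j=0$.
3. Store $(x_j,\hat y_j)$ in public record $j$.

---

Let $y_j$ be the true label. Call query $j$ *easy* if, at the weights in force when it arrives, a single teacher mislabels it with probability at most $1/4$. Otherwise call it *hard*.

**Theorem 3.5** (Misclassification rate of $\mathcal A_{\mathsf{vote}}$). *Suppose $\Theta$ is an agnostic learner, or $\Theta$ is a PAC learner and $\gamma=0$. W.h.p. the following hold.*

*(a) Every easy query is answered correctly, and $\|v[F-y_j]\|$ is negligible throughout its vote.*

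*(b) Every query is hard with conditional probability $O(\gamma+\alpha/b^4)$ given the past.*

*Proof.* (a) By Poisson splitting, the teachers are independent. Hoeffding's inequality and (1) give $\|v[F-y_j]\|^2\le e^{-b/8}$ at the start of the vote. By Lemma 2.2(c), this norm stays negligible while $\ln w$ stays within $3b^{-4}$ of its starting value.

Subtracting a constant from $F$ changes neither $\ell_i$ nor $A_iv$, so these are negligible too. The weights then move only negligibly, apart from the $\zeta_i$ terms, whose total effect on $\ln w$ is far below $b^{-4}$. So they never leave this neighborhood. The statistic in step 2 equals $y_j$, plus a negligible term, plus Gaussian noise of standard deviation $1/b$.

(b) Suppose $H$ hard queries have occurred. Each adds at most $b^4$ to $\sum_iL_i$, so this sum is at most $b^4H+1$. By Lemma 3.2, the set $Z$ of private records with $w_i<q/2$ has size at most $b^{22}(b^4H+1)$.

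Let $U$ be one teacher's training set. Couple it with random subsets $U^-$ and $U^+$ of the private records, which include each record with probabilities $1-e^{-q/(2b)}$ and $1-e^{-2q/b}$, so that
$$U^-\setminus Z\subseteq U\subseteq U^+.$$
The laws of $U^\pm$ do not depend on the data or the past. By Markov's inequality, w.h.p. the private sample is such that, for all but a negligible fraction of these subsets, their sizes are $\Theta(qn/b)$ and Fact 2.1(a) holds on them.

The teacher's mistakes on $U^-$ number at most $|U^-\cap Z|$ plus the mistakes of $h^*$ on $U^+$. Its expected error is therefore $O(\gamma+|Z|/n+Vb^2/(qn))$. By Markov's inequality, the next query is hard with probability
$$O\big(\gamma+b^{-10}(H+1)/m+\alpha/b^4\big).$$
Let $p^*$ be the largest of these conditional probabilities. Fact 2.1(c) gives $H\le2mp^*+b$. Substituting and solving for $p^*$ proves (b). $\square$

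## 4 From Noisy Answers to a Private Learner

In the realizable case we continue the same run of $\mathcal A_{\mathsf{flow}}$ with one further query. Given the set $U$ of present slots, perform the following experiment.

- Give each slot in $U$ an independent uniform mark in $[0,1]$.
- Draw $\sigma$ uniformly from $[0,1/2]$. Start with the examples of the anchors whose marks are at most $\sigma$.
- Add the probes whose marks are at most $1/20$, in increasing order of mark. After each addition, test realizability with $\mathsf{Fit}$.
- Let $J$ be the first probe after which the test fails, and let $J=\bot$ if there is none.

The *blame query* has one coordinate for each probe $s$:
$$F_s(U)=\sqrt{\Pr[J=s\mid U]}.$$
It has norm at most $1$ for every $\Theta$, and it can be evaluated by repeating the experiment. It treats public and private probes identically.

---

**Algorithm 3** $\mathcal A_{\mathsf{learn}}$: Private learner

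1. Run $\mathcal A_{\mathsf{vote}}$. In the agnostic version, return $\mathsf{Fit}$ of all public records and stop.
2. Submit the blame query for time $T'=\lceil\alpha m\rceil$. Obtain the set $B$ from $\mathcal A_{\mathsf{flow}}$.
3. Draw $b$ independent subsets of $B$, each including every record with probability $q/50$. Run $\mathsf{Fit}$ on each. Return the first hypothesis that is consistent with its subset, or any of them if none is.

---

The next two lemmas assume that $\gamma=0$ and that $\Theta$ is a PAC learner. Let $\varphi(w)$ be the probability that the present public probes with marks at most $1/20$ are unrealizable on their own.

**Lemma 4.1** (Conflicts load the public records). *If $\varphi(w)\ge1/2$, the blame query has $\sum_{i\text{ public}}\ell_i\ge1/8$.*

*Proof.* We first show that $J$ is often public. For a private record $i$, put $p_i=1-e^{-w_i}$. Consider the examples of the other records given by present probes with marks at most $\rho$ and present anchors with marks at most $\sigma$. Let $\pi_i(\rho,\sigma)$ be the probability that this set is realizable but becomes unrealizable when the example of $i$ is added. The anchors alone are realizable, so
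$$\Pr[J\text{ is the probe of }i]=2\int_0^{1/2}\!\!\int_0^{1/20}p_i(1-p_i\sigma)\,\pi_i(\rho,\sigma)\,d\rho\,d\sigma.$$
If instead we fix $\rho$ and increase $\sigma$, realizability can be lost at most once. Hence
$$\sum_{i\text{ private}}\int_0^{1/2}p_i(1-p_i\rho)\,\pi_i(\rho,\sigma)\,d\sigma\le1.$$
Since $1-p_i\rho\ge1/2$, the probe $J$ is private with probability at most $4/20$. Also $\Pr[J\ne\bot]\ge\varphi(w)$. Thus
$$\sum_{s\text{ public}}\mathbb EF_s^2\ge3/10.$$

Next we show that $v[F]$ retains nearly all of this mass. Fix $U$, and let $I_s$ indicate that the mark of $s$ is at most $1/2$. The law of $J$ given $I_s=0$ is its law for the set $U\setminus\{s\}$. Squared Hellinger distance is at most KL divergence, so
$$\|F(U)-F(U\setminus\{s\})\|^2\le2\,\mathrm I(J;I_s).$$
The $I_s$ are independent, so these mutual informations sum to at most the entropy of $J$, which is at most $\ln(M+1)$. Applying (1) to each $\Delta_sF$, and using $we^{-w}\le1-e^{-w}$, gives
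$$\sum_k|k|\lambda^{-|k|}\|v_k\|^2=\sum_sw_s\mathbb E\|\Delta_sF\|^2\le\mathbb E\sum_{s\in U}\|F(U)-F(U\setminus\{s\})\|^2\le b.$$
Since $1-\lambda^{|k|}\le|k|/b^2$, we obtain
$$\sum_{s\text{ public}}\|v[F_s]\|^2\ge3/10-1/b.$$

Finally, for the probe $s$ of a public record $i$, write $F_s=\mathbf 1[N_s\ge1]\,G$, where $G$ does not depend on $N_s$. Then $\Delta_sF_s=\mathbf 1[N_s=0]\,G$. By (2), the norm of $v$ factors over disjoint sets of slots. So $\|v[F_s]\|^2\le w_i\|v[G]\|^2$, while (4) gives $\ell_i\ge\lambda w_ie^{-2w_i}\|v[G]\|^2$. Therefore $\ell_i\ge\frac12\|v[F_s]\|^2$, and the lemma follows. $\square$

**Lemma 4.2** (Public records accumulate little load). *At the end of the run, $\mathbb E\sum_{j\text{ public}}L_j=O(\alpha m/b^2)$.*

*Proof.* By Theorem 3.5 and Lemma 3.2, the hard queries contribute at most $5b^2\cdot O(\alpha m/b^4)$. Fix $j$, and let $z=(x_j,y_j)$. We claim that
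$$\Pr[j\text{ is easy and }L_j\ge a]=O\Big(\frac{b^2\alpha m}{na}\Big)\qquad\text{for }1/n\le a\le\tau/8. \tag{8}$$

We compare three runs.

- Run P is the real run.
- Run O silences public record $j$ and replaces its voting query by the constant $y_j$.
- Run S is like O, except that the spare private record is active and holds $z$.

For a set $U$ of slots of the other records, let $G(U)$ be the change in the blame query when a probe holding $z$ is added to $U$. Put $\Gamma=\|v[G]\|^2$. This is the same function of the other records and their weights whether the added probe is public or private. In run O, define $Y=q\sum\kappa\Gamma$, summing over the steps of the blame query.

*From P to O.* In P, the load on $j$ is zero during voting. Afterwards, for its probe $s$ we have $\Delta_sF=\mathbf 1[N_s=0]\,G$, so $\ell_j\le2q\Gamma$.

Suppose $j$ is easy and $L_j$ reaches $a$. By Theorem 3.5(a) and Lemma 2.2(a), the mismatch through that step is at most $2(a+\kappa)+\mathrm{negl}\le\tau$. Lemma 3.3 makes the other public labels equal in the two runs. With Lemma 2.2(c), it makes the values of $\Gamma$ agree within a factor of $2$, up to negligible terms. Hence $a\le4Y+\mathrm{negl}$, and
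$$\Pr\nolimits_{\mathrm P}[j\text{ is easy and }L_j\ge a]\le2\Pr\nolimits_{\mathrm O}[Y\ge a/5]+\mathrm{negl}.$$

*From O to S.* Let $L^*$ be the final accumulated load of the spare record in S, and suppose $L^*<a/200$. Then its weight stays at least $q/2$, and all steps are admissible for the coupling of S with O.

Apply the second bound of Lemma 2.2(a) to $\Delta_sF$, where $s$ is the spare record's probe. With (4), it shows that this record's load during the blame query is at least $q\Gamma/16$. Hence $Y\le32L^*+\mathrm{negl}<a/5$, and
$$\Pr\nolimits_{\mathrm O}[Y\ge a/5]\le2\Pr\nolimits_{\mathrm S}[L^*\ge a/200]+\mathrm{negl}.$$

*Symmetry in S.* The value of the constant query does not affect the weights, and the answer to it is never used. So the $n+1$ private records of S have identically distributed loads. The proof of Theorem 3.5 applies unchanged to S. The expected total load is therefore at most $b^4\cdot O(\alpha m/b^4)+1+b^2T'=O(b^2\alpha m)$. Markov's inequality now proves (8).

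Integrate (8) over $1/n\le a\le\tau/8$. For larger values, use (8) at $a=\tau/8$ and the bound $L_j\le5b^2$. This gives
$$\mathbb E\big[L_j\mathbf 1[j\text{ is easy}]\big]\le1/n+O(b^{34}\alpha m/n)=O(\alpha/b^2).$$
Summing over $j$ completes the proof. $\square$

We can now prove the main theorem.

**Theorem 4.3** (Sample complexity). *Let $\mathcal H$ have VC dimension $V\ge1$, let $\alpha,\beta,\epsilon,\delta\in(0,1)$, and let $b=\lceil C\ln(2V/(\alpha\beta\delta))\rceil$ for a large absolute constant $C$. There is an algorithm that uses*
$$O\big(b^{69}\,V/(\epsilon\alpha)\big)$$
*private examples, answers an unlimited stream of queries online, and publishes $\hat h\in\mathcal H$ after $O(b^{33}V/\alpha)$ queries. Its total work up to that point is polynomial in $V,1/\alpha,1/\epsilon$ and $b$. It is $(\epsilon,\delta)$-DP for every $\Theta$ and for adaptively chosen queries. When the examples and queries are independent draws from $\mathcal D$, it has the following guarantees.*

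*(i) Suppose $\gamma=0$ and $\Theta$ is a PAC learner for $\mathcal H$. Each answer is wrong with probability at most $\alpha$. With probability at least $1-\beta$, we have $\mathrm{err}(\hat h)\le\alpha$, and for every $t$ at most $\alpha t+O(b)$ of the first $t$ answers are wrong.*

*(ii) If $\Theta$ is an agnostic learner for $\mathcal H$, the agnostic version satisfies the same statements for every $\mathcal D$, with $\alpha+O(\gamma)$ in place of $\alpha$.*

*Proof.* Choose $(b+1)n$ of the private examples at random and split them into $b+1$ blocks. Run $b$ copies of $\mathcal A_{\mathsf{learn}}$ in turn, each with its own block and its own $m$ queries. Use the last block to select $\hat h$ among their outputs by the exponential mechanism [16], with privacy parameter $1$ and the number of mistakes as the loss. Answer all later queries with $\hat h$.

*Privacy and time.* Each chosen example is used in only one component. By Theorem 3.1 and Lemma 3.4, the procedure on the chosen examples is $(1,\delta)$-DP and runs in polynomial time. Fact 2.1(d) gives $(\epsilon,\delta)$-DP with the stated sample size.

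Across all copies, the implementation changes probabilities by at most a factor $e$ and a negligible term. So it suffices to prove the accuracy claims for the exact process, with $O(\alpha/b)$ in place of $\alpha$ and negligible failure probability.

*One copy, realizable case.* By Theorem 3.5, Lemma 4.2 and Markov's inequality, with probability $1-O(1/b)$ there are at most $\alpha m/b$ wrong public labels and
$$\sum_{j\text{ public}}L_j\le\alpha m/b<T'/8.$$
By Lemma 4.1, some step of the blame query then has $\varphi(w)<1/2$.

W.h.p. $B$ contains every public record with $L_j\le1$ and none with $L_j>4$. Thus $B$ omits at most $\alpha m/b$ records. By Lemma 3.2, its members had weight at least $q/2$ at every step. Since $(1-e^{-q/2})/20\ge q/50$, and subsets of realizable sets are realizable, each subset in step 3 is realizable with probability greater than $1/2$. W.h.p. one of them is.

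Each subset can be written as $B\cap Q$, where $Q\subseteq[m]$ is drawn at rate $q/50$ independently of everything else. W.h.p. every such $Q$ has size $\Theta(b^2V/\alpha)$, contains $O(bV)$ omitted or wrongly labeled records, and satisfies Fact 2.1(a) for the true labels. The returned hypothesis therefore has error $O(\alpha/b)$.

*One copy, agnostic case.* By Theorem 3.5 and Fact 2.1(c), w.h.p. the number $H$ of wrong public labels is $O(\gamma+\alpha/b)m$. On the true labels, the output of $\mathsf{Fit}$ makes at most $2H$ more mistakes than $h^*$. By Fact 2.1(a), its error is $O(\gamma+\alpha/b)$.

*Combining the copies.* The copies are independent, so in both cases w.h.p. some output has error $O(\gamma+\alpha/b)$. W.h.p. the exponential mechanism selects a candidate within $O(b)$ mistakes of the best on the last block. Fact 2.1(a) then gives $\mathrm{err}(\hat h)=O(\gamma+\alpha/b)$.

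Before publication, w.h.p. only hard queries are answered incorrectly, and Theorem 3.5 bounds their conditional probabilities. After publication, the conditional probability of a mistake is $\mathrm{err}(\hat h)$. This gives the bound for each answer, and Fact 2.1(c) gives the bound for all prefixes. $\square$

## 5 Discussion

**Efficient learners and label privacy:** Theorem 4.3(i) applies to every class with a polynomial-time proper PAC learner. It gives polynomial-time algorithms at the rate $\tilde O(V/(\epsilon\alpha))$ for halfspaces, decision lists and parities, among others. As observed in [3], discarding some labels turns such an algorithm into a label-private learner. Here its total sample size is $\tilde O(V/(\epsilon\alpha))$.

**Limitations:** The logarithmic exponents and the polynomial running time are large, and we have not optimized them. The pruning step relies on properness, because the outputs of $\Theta$ must certify realizability. In the agnostic case we retain a constant factor on $\gamma$, as in [3], while the inefficient algorithms of [1, 17] avoid it. We do not obtain pure differential privacy, and our accuracy guarantee concerns queries drawn from $\mathcal D$.
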